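# Neural networks of fixed size whose iterates have universal large time behaviour

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every smooth non-affine activation function and every $d\ge2$ we construct one discrete time network of $d+2$ neurons with the following property. Its iterates, written in suitable affine coordinates, approximate in $C^r$ every orientation preserving $C^r$ embedding of the $d$-dimensional cube in $\mathbb R^d$. They also approximate every $C^r$ map of the $p$-dimensional cube to $\mathbb R^p$, if $2p\le d$.

The neuron number, synaptic matrix and thresholds depend neither on the map nor on the precision. Only the number of iterations and the box of initial states do. In particular, all hyperbolic attractors of these embeddings coexist, up to conjugacy, as attractors of iterates of this network. The thresholds are found by a Baire category argument.

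## 1. Introduction

We study the dynamics $x(t+1)=F(x(t))$ given by

$$F_i(x)=\sigma\Big(\sum_{j=1}^M K_{ij}x_j+\theta_i\Big),\qquad i=1,\dots,M. \tag{1.1}$$

Throughout, $\sigma\in C^\infty(\mathbb R)$ is fixed and is not affine. This includes all smooth sigmoids.

Vakulenko and Gordon [1] proved the following for sigmoidal $\sigma$. Given a $C^1$ map $G$ of the $p$-dimensional cube into its interior and a precision $\delta$, there is a network whose $p$ collective coordinates are absorbed by the cube and obey there a map $\delta$-close to $G$ in $C^1$. For continuous time see [2]. Each pair $(G,\delta)$ requires its own network, and the construction gives no bound for $M$ in terms of $p$.

Approximation by networks of bounded size is known in other settings. Maiorov and Pinkus [3] use a specially designed sigmoid. Siegelmann and Sontag [4] simulate Turing machines by piecewise linear neurons. Zhang, Lu and Zhao [5] approximate functions by iterating a ReLU network of fixed size. Abadie, Hutter and Bölcskei [6] construct, for each continuous function on an interval, a recurrent ReLU network with at most 5320 hidden units whose output converges to it. In [3, 5, 6] the weights depend on the function. The results [4–6] concern computations from specially prepared states, rather than attractors.

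Single maps whose rescaled iterates approximate all dynamics of a given dimension are called universal. They were found by Bonatti and Díaz [7] and by Gonchenko, Shilnikov and Turaev [8, 9]. Mints and Turaev [10] recently proved generic one- and two-dimensional universality, including non-invertible targets, in Newhouse domains. These works use perturbations in infinite-dimensional spaces of maps, which are not available within (1.1) once $\sigma$ and $M$ are fixed.

Our purpose is to show that (1.1) nevertheless contains universal maps, for every $\sigma$ and in every dimension. *One* network of $2p+2$ neurons serves for all the maps $G$ of [1] and all $\delta$. For orientation preserving embeddings and $p\ge2$, already $p+2$ neurons suffice, two more than the dimension itself.

Our theorem does not formally contain that of [1]. One step of $G$ now takes many steps of the network, and the region where $G$ is simulated does not absorb all trajectories. For a single sigmoidal network neither change can be avoided (section 2.2).

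Several ingredients are borrowed. The network is a drive–response system [11], operated in bursts as in on–off intermittency [12]. Its stable cycles come from the theorem of Newhouse and Robinson [13, 14]. Generating maps by brackets of a few vector fields is the method of Andersén and Lempert [15] and of control theory. For neural networks, finite sets of generators appear in [16, 17].

## 2. Main mathematical results

### 2.1. A universal network

Put $Q^m=[-1,1]^m$. Let $G:Q^p\to\mathbb R^p$ be of class $C^r$, where $p\le M$. We say that the network *simulates $G$ in $C^r$ with precision $\delta$* if there are an integer $n\ge1$ and an invertible affine map $H$ of $\mathbb R^M$ such that

$$\|H^{-1}\circ F^n\circ H-\hat G\|_{C^r(Q^M)}<\delta,\qquad \hat G(q,s)=(G(q),0). \tag{2.1}$$

Here $q\in Q^p$ and $s\in Q^{M-p}$. This is the notion used in [10], restricted to affine charts of full dimension. By an *embedding* of $Q^d$ we always mean an injective map $Q^d\to\mathbb R^d$, of class at least $C^1$, with positive Jacobian determinant.

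**Theorem 1.** *Let $\sigma\in C^\infty(\mathbb R)$ be non-affine, $d\ge2$ and $M=d+2$. There are an invertible matrix $K$, a line segment of threshold vectors, and a residual subset of this segment, such that the following holds for each $\theta$ in the subset. For all integers $r\ge1$ and all $\delta>0$, network (1.1) simulates in $C^r$ with precision $\delta$*

*(a) every $C^r$ embedding of $Q^d$, with the plane $s=0$ invariant under $H^{-1}F^nH$;*

*(b) every $C^r$ map $Q^p\to\mathbb R^p$ with $2p\le d$.*

Thus the map to be simulated is selected by the initial state. The network is described in section 3, and the proof is in appendix A. We note three consequences.

(1) Suppose $G$ maps $Q^p$ into its interior and $\delta$ is small. Then $F^n$ maps the box $H(Q^M)$ into its interior. Let $q(t)$ be the first $p$ components of $H^{-1}x(t)$. Every trajectory starting in the box satisfies

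$$|q((k+1)n)-G(q(kn))|<\delta\qquad\text{for all }k\ge0 .$$

For any finite list of pairs $(G,\delta)$, the inequalities (2.1) survive all sufficiently small changes of $K$ and $\theta$.

(2) Let $\Lambda$ be a compact invariant hyperbolic set of an embedding $G$, lying in the interior of $Q^d$. *Then some iterate $F^n$ has an invariant set on which it is topologically conjugate to $G|_\Lambda$. If $\Lambda$ is an attractor, so is this set, and its basin is open in $\mathbb R^M$.*

Indeed, hyperbolic sets persist up to conjugacy under $C^1$-small perturbations, and isolated ones remain maximal in an isolating neighbourhood [18]. Apply this in the plane $s=0$. If $U$ is a small trapping neighbourhood of $\Lambda$, then $U\times Q^2$ is trapping by (2.1), and $s$ is contracted to zero there.

So one network of four neurons carries all hyperbolic attractors of embeddings of the square. One network of five neurons does the same in dimension three. Since $G$ may have any finite number of sinks, these networks have infinitely many attractors.

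(3) The conclusion of (2) also holds for any $C^1$ diffeomorphism $g$ of a closed smooth manifold $\mathcal N\subset\operatorname{int}Q^p$, if $2p\le d$. Let $\pi$ be the projection of a tubular neighbourhood onto $\mathcal N$. Take $C^1$ maps $G^\pm$ of $\mathbb R^p$ equal to $g^{\pm1}\circ\pi$ near $\mathcal N$. For $c>0$, $q'\in Q^p$ and $q''\in Q^{d-2p}$, the map

$$(q,q',q'')\mapsto\big(G^+(q)+cq',\ c\,[G^-(G^+(q)+cq')-q],\ cq''\big)$$

is an embedding of $Q^d$ with Jacobian $c^d$. It equals $g$ on $\mathcal N\times\{0\}$, and its derivative on the normal bundle is $O(c)$. For small $c$, hyperbolic sets and attractors of $g$ are therefore such for this embedding.

### 2.2. Limits of the result

If $\sigma'$ is bounded, then $\|DF\|\le C$, and the eigenvalues of $D(H^{-1}F^nH)$ have modulus at most $C^n$. Hence $n$ cannot be bounded independently of $G$. Next, a box simulating $G=0$ is attracted to a single cycle, so it cannot absorb the other attractors.

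The number of neurons in (a) exceeds the dimension by two. In (b) the factor 2 cannot be lowered for all $p$.

**Proposition 2.** *Let $\sigma$ be strictly increasing and $p\in\{1,2,4,8\}$. There are a smooth map $G:Q^p\to Q^p$ and $\delta>0$ such that no network with $M<2p$ simulates $G$ in $C^1$ with precision $\delta$.*

This obstruction is known for feedforward networks, see Hwang [19] and Chu and Weinkove [20]. Appendix B adapts it to (2.1).

## 3. Construction of the network

### 3.1. Equations

Since $\sigma$ is not affine, there is a point $u_*$ where $\sigma'$ and $\sigma''$ are both non-zero. Put $k_*=\sigma''(u_*)/(2\sigma'(u_*))$ and

$$\varphi_\varepsilon(y)=\frac{\sigma(u_*+\varepsilon y/k_*)-\sigma(u_*)}{\varepsilon\sigma'(u_*)/k_*}=y+\varepsilon y^2+O(\varepsilon^2).$$

The estimate holds with all derivatives on compact sets. Write $\varphi=\varphi_\varepsilon$ and $\psi=\varphi_{\varepsilon^2}$.

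For invertible $K$, the affine change $u=Kx+\theta$ turns (1.1) into $u\mapsto K\sigma(u)+\theta$. Set $u_i=u_*+\varepsilon_iX_i/k_*$, where $\varepsilon_2=\varepsilon^2$ and $\varepsilon_i=\varepsilon$ for $i\ne2$. We obtain

$$X\mapsto L\big(\varphi(X_1),\psi(X_2),\varphi(X_3),\dots,\varphi(X_M)\big)+\vartheta,\qquad L_{ij}=\sigma'(u_*)K_{ij}\varepsilon_j/\varepsilon_i .$$

Every invertible $L$ and every vector $\vartheta$ arise from some $K$ and $\theta$.

For $b>0$ introduce coordinates $(y,z,v)\in\mathbb R^2\times\mathbb R^d$ by

$$X_1=y,\qquad X_2=y+\varepsilon bz,\qquad X_{2+i}=y+v_i .$$

Our network is

$$(y,z)\mapsto f_a(y,z)=\Big(a+\frac{\psi(y+\varepsilon bz)-\varphi(y)}{\varepsilon},\ \varphi(y)\Big), \tag{3.1}$$

$$v\mapsto\kappa J\big(\varphi(y+v_i)-\varphi(y)\big)_{i=1}^d, \tag{3.2}$$

with $\kappa>0$ and an orthogonal matrix $J$. The right-hand sides form an invertible affine function of the $M$ neuron outputs. Hence (3.1), (3.2) is affinely conjugate to a network (1.1). The matrix $K$ does not depend on $a$, and $\theta$ moves along a line as $a$ varies.

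To define $J$, take orthonormal vectors $e,e'\in\mathbb R^d$ such that

$$e_i\ne0,\qquad e_i'\ne0,\qquad e_i\ne e_j\ \ (i\ne j),\qquad \sum_j(e_j-\mathrm i e_j')^3\ne0. \tag{3.3}$$

A generic pair near the first two basis vectors will do, since for those vectors the sum is $1+\mathrm i$. Let $J$ rotate the plane $\Pi$ of $e,e'$ by the angle $\pi/7$ from $e$ towards $e'$, and let $J=-1$ on $\Pi^\perp$. Then $J^7=-1$.

### 3.2. Outline of proof

The two neurons (3.1) are autonomous and close to a Hénon map. They have two saddles $P_-$ and $P_+$. The subspace $v=0$ is invariant, and the derivative of (3.2) on it is the similarity $\kappa\varphi'(y)J$. We choose $\kappa$ so that it contracts at $P_-$ and expands at $P_+$.

When the driving pair passes from $P_+$ to $P_-$, a small $v$ first grows and then decays. Near the peak of this burst it is displaced along a quadratic vector field. The times spent at the saddles determine the size of the displacement and select one of 14 fields. The flows of these fields generate all embeddings of a small cube.

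A homoclinic tangency allows any sequence of bursts to be closed into a stable cycle of (3.1), by an arbitrarily small change of $a$. Tangencies are dense in an interval, so Baire's theorem gives values of $a$ that serve for all $G$ at once.

## 4. Conclusion

Up to a change of time scale, the hyperbolic behaviour of all embeddings of the $d$-dimensional cube fits into one network of $d+2$ neurons, whatever the smooth nonlinearity.

The proof gives no bound for $n$ or for the size of the boxes, and the residual set of thresholds may have measure zero. We do not know whether the two additional neurons can be removed.

## Appendix A. Proof of theorem 1

*Step 1. The driving pair.* Let $\Delta(\eta,a)$ be the signed distance from the point with parameter $\eta$ on an unstable curve to a stable curve. A tangency, $\Delta=\partial_\eta\Delta=0$, is called *generic* if $\partial_\eta^2\Delta\ne0$ and $\partial_a\Delta\neq0$. We use the following theorem [13, 14]; see also [21, chapter 6] and, for the Hénon family, [22].

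**Theorem (Newhouse, Robinson).** *Consider a smooth one-parameter family of surface diffeomorphisms. Suppose that at $a=a_*$ a saddle fixed point, with Jacobian of modulus less than one, has a generic homoclinic tangency. Then every neighbourhood of $a_*$ contains an open interval with a dense set of parameters at which the continuation of this saddle has a generic homoclinic tangency.*

Put $S=[-5,5]^2$.

**Lemma 1.** *There are $b,\varepsilon>0$, an open interval $I$ and a countable dense set $D\subset I$ such that $\varphi',\varphi''>0$ on $[-5,5]$ and, for $a\in I$:*

*(i) $0<|\det Df_a|<1/2$ on $S$;*

*(ii) $f_a$ has saddle fixed points $P_\pm$ whose $y$-coordinates satisfy $y_-<-1$ and $y_+>0$;*

*(iii) there are transverse heteroclinic orbits $\Gamma_+$ from $P_-$ to $P_+$ and $\Gamma_-$ from $P_+$ to $P_-$;*

*(iv) if $a\in D$, then $P_-$ has an orbit $\Gamma_0$ of generic homoclinic tangency.*

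*All these orbits lie in the interior of $S$.*

*Proof.* As $\varepsilon\to0$, the map $f_a$ converges with all derivatives on compact sets to

$$\bar f(y,z)=(a-y^2+bz,\ y).$$

At $(a,b)=(2,0)$ its fixed points are $P_-=(-2,-2)$ and $P_+=(1,1)$, with multipliers $4,0$ and $-2,0$. Their local invariant manifolds depend smoothly on $(a,b)$; this does not require invertibility.

For $b=0$ the local stable manifolds are vertical and the unstable ones lie in the parabola $y=a-z^2$. Let $a=2$. Under the inverse branch $y\mapsto\pm\sqrt{2-y}$, the successive images of a point of $(-2,2)$ avoid the critical point $0$ and converge to $y_\pm$. Hence each small arc of the parabola with $|z|<2$ is an immersed image of a piece of $W^u_{\rm loc}(P_-)$, and also of a piece of $W^u_{\rm loc}(P_+)$.

Further, $\bar f^2$ sends the line $y=-y_\pm$ to $P_\pm$, and along this line it is transverse to $W^s_{\rm loc}(P_\pm)$. So all these arcs, and compact segments of these lines, continue smoothly in $(a,b)$ as pieces of invariant manifolds. The line $y=-1$ crosses the parabola transversely at $z=-\sqrt3$, which gives $\Gamma_+$.

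Near $(0,\pm\sqrt2)$ the manifold $W^u(P_\pm)$ contains a graph $z=U_\pm(y,a,b)$. Near $(2,0)$ the manifold $W^s(P_-)$ contains a graph $y=W(z,a,b)$. Here

$$U_\pm(y,a,0)=\pm\sqrt{a-y},\qquad W(z,a,0)=\tfrac12\big(1+\sqrt{1+4a}\big).$$

The image of the first graph meets the second at the zeros of

$$\Delta_\pm=a-y^2+bU_\pm(y,a,b)-W(y,a,b).$$

At $(y,a,b)=(0,2,0)$ we have $\Delta_\pm=\partial_y\Delta_\pm=0$, $\partial_y^2\Delta_\pm=-2$ and $\partial_a\Delta_\pm=2/3$. Restrict $y$ to a small interval around $0$. For small $b>0$ there is then $a_*$ near $2$ with $\max_y\Delta_-=0$. This is a generic homoclinic tangency.

At the same parameters, $\Delta_+-\Delta_-=b(U_+-U_-)>0$. Thus the strictly concave function $\Delta_+$ has a positive maximum and is negative at the ends of the interval. It has a simple zero, which gives $\Gamma_-$.

Fix such a $b<1/4$ and a smooth compactly supported function $\chi$ equal to $1$ on $S$. For small $\varepsilon$ the map $\tilde f_a=\bar f+\chi(f_a-\bar f)$ is a diffeomorphism of the plane. It retains the two transverse orbits, and it has a generic tangency at a parameter near $a_*$. The quoted theorem gives $I$ and $D$ for $\tilde f_a$.

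We may assume $a\le3$ and $|\tilde f_a-\bar f|\le1$. On a bounded two-sided orbit put $m=\sup|y_t|$. Then $|z_t|\le m+1$ and $m^2\le2m+5$, so $m<3.5$. Such orbits therefore lie inside $S$, where $\tilde f_a=f_a$. The inequalities for $\varphi$ and the Jacobian hold for small $\varepsilon$. ∎

For each $a\in D$ we fix these three orbits and call them *connections*.

*Step 2. Stable cycles with a prescribed route.* Fix $a_0\in D$. Near each saddle take coordinates $(\xi,\eta)$, smooth also in $a$, in which $W^s_{\rm loc}=\{\eta=0\}$ and $W^u_{\rm loc}=\{\xi=0\}$.

We use the standard solution of Shilnikov's boundary value problem [23, section 3.7]. For small $\xi,\eta$ and every $n\ge1$, there is a unique orbit segment of $n$ steps near the saddle with initial first coordinate $\xi$ and final second coordinate $\eta$. It runs

$$\text{from }\ (\xi,B_n(\xi,\eta,a))\ \text{ to }\ (A_n(\xi,\eta,a),\eta).$$

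The functions $A_n,B_n$ are $C^1$. For some $\tau<1$, they and their first derivatives in $\xi,\eta$ are $O(\tau^n)$, uniformly for $a$ near $a_0$. The distance of the $i$th point from the saddle is

$$O(\tau^i+\tau^{n-i}). \tag{A.1}$$

We call such a segment a *stay*.

On each connection fix a finite segment that begins on $W^u_{\rm loc}$ and ends on $W^s_{\rm loc}$, within these small neighbourhoods. An orbit segment close to it is a *transit*. The next lemma is a version, with several transits, of the Gavrilov–Shilnikov construction of sinks [24].

**Lemma 2.** *Fix a cyclic sequence of $l$ connections, each starting at the saddle where the previous one ends, in which $\Gamma_0$ occurs exactly once. Let $n_1,\dots,n_l$ be integers with $N=\min n_j$ sufficiently large. Then for some $a=a_0+O(\tau^N)$ the map $f_a$ has a periodic orbit made of alternating stays and transits, such that:*

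*(i) the $j$th stay has $n_j$ steps;*

*(ii) the $j$th transit is $O(\tau^N)$-close to the fixed segment of the $j$th connection;*

*(iii) the derivative of the return map has zero trace.*

*Proof.* Let $T_j$ be the $j$th transit map in the local coordinates. Let $(\xi_j,\eta_j)$ be the boundary data of the stay preceding it. The orbit closes if, with indices modulo $l$,

$$T_j\big(A_{n_j}(\xi_j,\eta_j,a),\eta_j,a\big)=\big(\xi_{j+1},B_{n_{j+1}}(\xi_{j+1},\eta_{j+1},a)\big). \tag{A.2}$$

The derivative along a stay sends $(0,\partial_\eta B)$ to $(\partial_\eta A,1)$, so $\partial_\eta B\ne0$. This derivative equals $E_j/\partial_\eta B$, where

$$E_j=\begin{pmatrix}\partial_\xi A\,\partial_\eta B-\partial_\eta A\,\partial_\xi B&\ \partial_\eta A\\-\partial_\xi B&1\end{pmatrix}=\begin{pmatrix}0&0\\0&1\end{pmatrix}+O(\tau^N).$$

Hence (iii) is the equation

$$\operatorname{tr}(DT_l\,E_l\cdots DT_1\,E_1)=0. \tag{A.3}$$

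Let $\Delta_j(\eta,a)$ be the second component of $T_j(0,\eta,a)$. The $2l+1$ equations (A.2), (A.3) for $\xi_j,\eta_j,a$ differ by continuous $O(\tau^N)$ terms from

$$T_j(0,\eta_j,a)=(\xi_{j+1},0),\qquad \prod_j\partial_\eta\Delta_j(\eta_j,a)=0. \tag{A.4}$$

The connections give a solution of (A.4) with $a=a_0$. We check that it is non-degenerate. Let $j_0$ be the index of $\Gamma_0$. In the linearized system, the equation $\Delta_{j_0}=0$ gives $\mathrm da=0$. The last equation then gives $\mathrm d\eta_{j_0}=0$. Transversality gives $\mathrm d\eta_j=0$ for $j\ne j_0$, and the first components give $\mathrm d\xi_j=0$.

By the inverse function theorem and Brouwer's theorem, the perturbed system has a solution within $O(\tau^N)$ of this one. ∎

*Step 3. Rescaling of the driven neurons and choice of $\kappa$.* Along an orbit of $f_a$ in $S$, write

$$v_t=\rho_tJ^tw_t,\qquad \rho_{t+1}=\kappa\varphi'(y_t)\rho_t,\qquad \rho_t>0 .$$

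Put $\gamma=\varphi''/(2\varphi')>0$ and

$$Y(w)=(w_1^2,\dots,w_d^2),\qquad Y_t(w)=J^{-t}Y(J^tw).$$

Since $J^7=-1$, we have $Y_{t+7}=-Y_t$. By Taylor's formula, step $t$ of (3.2) becomes

$$w\mapsto w+\rho_t\gamma(y_t)Y_t(w)+O(\rho_t^2). \tag{A.5}$$

This holds in $C^r$ on any fixed ball, uniformly for $\rho_t\le1$.

Take $1/\varphi'(0)<\kappa<1/\varphi'(-1)$. Then

$$\lambda=\kappa\varphi'(y_-)<1<\mu=\kappa\varphi'(y_+).$$

For $a\in D$ let $\bar y_t$, $t\in\mathbb Z$, be the $y$-coordinates along $\Gamma_-$, with $t=0$ at the start of its fixed segment. Let $\bar\rho_t$ be the corresponding scales with $\bar\rho_0=1$, and put $\beta_t=\bar\rho_t\gamma(\bar y_t)$. These numbers decay exponentially as $t\to\pm\infty$.

We fix $\kappa$ so that, for every $a\in D$,

$$\frac{\log\lambda}{\log\mu}\notin\mathbb Q,\qquad \sum_{t\in\mathbb Z}\beta_t\omega^t\ne0\quad\text{whenever }\omega^{14}=1. \tag{A.6}$$

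Only countably many $\kappa$ are excluded. Indeed, the ratio of logarithms is an injective function of $\kappa$. Also $\beta_t=c_t\kappa^t$ with $c_t>0$ independent of $\kappa$. So the sum is the value at $\kappa\omega$ of a non-zero Laurent series, inside its annulus of convergence.

The network is now fixed, apart from $a$. Given $a_0\in D$, define

$$V_j=\sum_{t\in\mathbb Z}\beta_tY_{t+j},\qquad j\in\mathbb Z/14\mathbb Z .$$

By (A.6), the circulant matrix expressing the $V_j$ through the $Y_j$ is invertible. The two families therefore generate the same real Lie algebra $\mathfrak g$ of polynomial vector fields. Note that $V_{j+7}=-V_j$.

*Step 4. The algebra $\mathfrak g$.*

**Lemma 3.** *Every finite jet of a real vector field at the point $w=e$ is the jet of an element of $\mathfrak g$.*

*Proof.* Let $\mathfrak h$ consist of the complex polynomial fields whose $k$-jet at $e$ is, for every $k$, that of some element of $\mathfrak g_{\mathbb C}=\mathfrak g\oplus\mathrm i\mathfrak g$. This is a Lie algebra containing $\mathfrak g_{\mathbb C}$. It suffices to show that it contains all polynomial fields, and then to take real parts.

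Use the coordinates $\zeta=\langle w,e\rangle+\mathrm i\langle w,e'\rangle$ and $\bar\zeta$, together with linear coordinates on $\Pi^\perp$. With $\omega=\exp(\mathrm i\pi/7)$, the map $J$ multiplies them by $\omega$, $\omega^{-1}$ and $\omega^7$ respectively. Conjugation by $J$ thus multiplies a quadratic monomial field by $\omega^{k_1+k_2-k_3}$, where $k_i\in\{1,-1,7\}$. The exponent is $3$ modulo $14$ only for $\zeta^2\partial_{\bar\zeta}$. Hence

$$\frac1{14}\sum_{t=0}^{13}\omega^{-3t}Y_t=\frac14\sum_j(e_j-\mathrm ie_j')^3\;\zeta^2\partial_{\bar\zeta}.$$

By (3.3), $\mathfrak g_{\mathbb C}$ contains $\zeta^2\partial_{\bar\zeta}$ and its conjugate. Up to constants, these are the Hamiltonian fields of $\zeta^3$ and $\bar\zeta^3$ for the bracket $\{g,h\}=g_\zeta h_{\bar\zeta}-g_{\bar\zeta}h_\zeta$. With $R=\zeta\bar\zeta$ we have

$$\{\zeta^3,\bar\zeta^3\}=9R^2,\qquad \{R^2,\zeta^3R^k\}=-6\zeta^3R^{k+1},$$

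$$\{\zeta^3,\zeta^{3j}R^{k+1}\}=3(k+1)\zeta^{3j+3}R^k .$$

So we obtain every Hamiltonian $\zeta^3P(\zeta^3,R)$, where $P$ is a polynomial. At $w=e$ we have $\zeta=\bar\zeta=1$, and the differentials of $\zeta^3$ and $R$ are independent. These Hamiltonians therefore have arbitrary jets in $(\zeta,\bar\zeta)$ at $e$.

Consequently $\mathfrak h$ contains all polynomial Hamiltonian fields in $\zeta,\bar\zeta$. In particular, it contains the constant field $e$ and the linear field $\langle w,e'\rangle e$.

For constant fields $\alpha,\alpha'$ we have $[\alpha,[\alpha',Y]]=2(\alpha_i\alpha_i')_{i=1}^d$. Thus $\mathfrak h$ contains $(e_i^k)_{i=1}^d$ for all $k\ge1$. By (3.3) and the Vandermonde determinant, it contains every $\partial_i$. It then contains

$$w_i\partial_i=\tfrac12[\partial_i,Y],\qquad w_i^2\partial_i=[w_i\partial_i,Y].$$

All matrix entries of $\langle w,e'\rangle e$ are non-zero. The fields $w_j\partial_i$, $i\neq j$, have distinct non-zero weights under brackets with diagonal linear fields. Hence each of them lies in $\mathfrak h$, and so do all linear fields.

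Finally, for $i\ne j$ and $k\ge1$,

$$[w_j^2\partial_j,w_j^k\partial_i]=kw_j^{k+1}\partial_i,\qquad [w_j^{k-1}\partial_i,w_i^2\partial_i]=2w_iw_j^{k-1}\partial_i,$$

$$[w_j^k\partial_i,w_i\partial_j]=w_j^k\partial_j-kw_iw_j^{k-1}\partial_i .$$

So $w_1^k\partial_i\in\mathfrak h$ for all $i$ and $k$. The homogeneous fields of degree $k$ in $\mathfrak h$ form a space invariant under brackets with linear fields, hence under $GL(d,\mathbb C)$. It therefore contains $\ell(w)^k\alpha$ for every linear form $\ell$ and every vector $\alpha$. These span all homogeneous fields of degree $k$. ∎

*Step 5. Approximation by flows.* We use the convergence of Euler's method in the following form.

(E) Let $\Psi$ be a finite composition of flows of smooth fields, defined on a compact set. Let the closed ball $\mathcal B$ contain all the trajectories involved in its interior. Divide each flow into $m$ equal steps. Replace each step $\exp(hV)$ by a map equal to $\mathrm{id}+hV+o(1/m)$ in $C^r(\mathcal B)$, uniformly over the steps. Then the composition converges to $\Psi$ in $C^r$ as $m\to\infty$.

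This follows from the discrete Gronwall inequality applied to $r$-jets.

**Lemma 4.** *Let $G$ be a $C^r$ embedding of $Q^d$ and $\delta>0$. There are an invertible affine map $H_0$ of $\mathbb R^d$ and a finite composition $\Psi$ of positive time flows of the $V_j$, defined on $H_0(Q^d)$, such that*

$$\|H_0^{-1}\Psi H_0-G\|_{C^r(Q^d)}<\delta .$$

*Proof.* After a small perturbation, $G$ is a smooth embedding of a slightly larger cube. The embeddings

$$q\mapsto \frac{G(tq)-G(0)}t+tG(0),\qquad 0\le t\le1,$$

join $DG(0)$ to $G$. The matrix $DG(0)$ is joined to the identity through matrices of positive determinant. Extending the velocity of this isotopy to $\mathbb R^d$, we write $G$ on $Q^d$ as the time-one map of a time-dependent field. Approximate that field by one which is polynomial in $q$ and piecewise constant in time. We may thus assume that $G$ is a finite composition of flows of polynomial fields of degree at most $k$.

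Let $Z=\sum_{j=0}^kZ_j$ be one of these fields, with $Z_j$ homogeneous of degree $j$. By lemma 3 there is $\tilde Z_j\in\mathfrak g$ with the same $k$-jet at $e$ as $Z_j(w-e)$. Put $H_0(q)=e+cq$, with the same small $c>0$ for all the fields. In the coordinate $q$, the element $\sum_jc^{1-j}\tilde Z_j$ of $\mathfrak g$ equals $Z+O(c)$, with all derivatives on compact sets. So the assertion holds with flows of elements of $\mathfrak g$ in place of those of the $V_j$.

Now fix $c$. The product of the time $h$ flows of two fields is an Euler step of size $h$ for their sum, with error $O(h^2)$. The commutator of their time $\sqrt h$ flows is an Euler step for their bracket, with error $O(h^{3/2})$. By (E) and induction, the flow of any element of $\mathfrak g$ is a $C^r$ limit of compositions of flows of the $V_j$, on compact sets where it exists. Positive times suffice, because $V_{j+7}=-V_j$. ∎

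*Step 6. Realization of $\Psi$ over a cycle.* Fix $a_0\in D$, a $C^r$ embedding $G$ and $\delta>0$. Take $H_0,\Psi$ from lemma 4 with precision $\delta/4$, and a ball $\mathcal B$ as in (E). Divide each flow in $\Psi$ into $m$ equal steps. Denote the resulting steps by $\exp(h_iV_{j_i})$, $i=1,\dots,m'$, where $0<h_i=O(1/m)$.

Apply lemma 2 to the sequence formed by $m'$ copies of the pair $(\Gamma_+,\Gamma_-)$, followed by $\Gamma_0$. We keep $m$ fixed and let the lengths of all stays tend to infinity with bounded ratios. Let $n$ be the total length of the cycle. Let $t_i$ be the starting time of the $i$th transit along $\Gamma_-$, and put $t_{m'+1}=t_1+n$.

Between $t_i$ and $t_{i+1}$ there is one stay at $P_-$ (two if $i=m'$), followed by one at $P_+$. Let $n_i^-$ and $n_i^+$ be their total lengths. Then

$$\rho_{t_{i+1}}/\rho_{t_i}=(C_i+o(1))\,\lambda^{n_i^-}\mu^{n_i^+}, \tag{A.7}$$

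where $\lambda,\mu$ are taken at $a_0$ and the constants $C_i>0$ do not depend on the lengths.

To see this, note that the factors $\kappa\varphi'(y_t)$ within a bounded time of a transit converge to those of the connection. At the $k$th point of a stay of length $n_j$, the factor differs from $\lambda$ or $\mu$ by $O(\tau^k+\tau^{n_j-k}+\tau^N)$, by (A.1) and lemma 2. The first two terms are summable, and $n_j\tau^N\to0$. This proves (A.7).

Put $h_{m'+1}=h_1$ and $j_{m'+1}=j_1$. We choose the lengths so that

$$t_{i+1}-t_i\equiv j_{i+1}-j_i\pmod{14}$$

and so that $C_i\lambda^{n_i^-}\mu^{n_i^+}$ is within a prescribed tolerance of $h_{i+1}/h_i$.

For this, take $n_i^+$ divisible by $14$ and $n_i^-$ in the required residue class. By (A.6), the remaining condition is met when an orbit of an irrational circle rotation visits a given arc. Such visits occur with bounded gaps. So for every large $N'$ there is a solution with

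$$n_i^-=N'+O(1),\qquad n_i^+=N'\,|\log\lambda|/\log\mu+O(1).$$

We split $n_{m'}^-$ into two nearly equal parts. The ratios of the lengths are then bounded, as required.

Shift the time origin so that $t_1\equiv j_1\pmod{14}$, and normalize $\rho_{t_1}=h_1$. The number $\nu=\rho_{t+n}/\rho_t$ does not depend on $t$. For a small enough tolerance and all large $N'$,

$$t_i\equiv j_i,\quad n\equiv0\pmod{14},\qquad |\rho_{t_i}-h_i|\le m^{-2},\qquad|\nu-1|\le m^{-2}. \tag{A.8}$$

Cut the cycle at the starting times of the transits along $\Gamma_+$. This gives $m'$ *bursts*, the $i$th of which contains $t_i$. Within a burst, the stay before $t_i$ is at $P_+$ and those after $t_i$ are at $P_-$. The estimate used for (A.7) gives there

$$\rho_t\le C\rho_{t_i}\max(\lambda,\mu^{-1})^{|t-t_i|},$$

with $C$ independent of $N'$. For each fixed $t$ we also have $y_{t_i+t}\to\bar y_t$ and $\rho_{t_i+t}/\rho_{t_i}\to\bar\rho_t$. By dominated convergence, the sums over the $i$th burst satisfy

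$$\sum\rho_t=\rho_{t_i}\Big(\sum_{t\in\mathbb Z}\bar\rho_t+o(1)\Big),\qquad \sum\rho_t\gamma(y_t)Y_t=\rho_{t_i}\big(V_{j_i}+o(1)\big). \tag{A.9}$$

Let $\Phi_i$ be the composition of the maps (A.5) over this burst. When $\sum\rho_t$ is small, Gronwall's inequality shows that every partial composition is $\mathrm{id}+O(\sum\rho_t)$ in $C^r(\mathcal B)$. Substituting this in (A.5) and summing, we get

$$\Phi_i=\mathrm{id}+\sum\rho_t\gamma(y_t)Y_t+O\Big(\big(\sum\rho_t\big)^2\Big).$$

The constant does not depend on the length of the burst. Hence, by (A.8) and (A.9), for large $m$ and all sufficiently large $N'$,

$$\|\Phi_i-\mathrm{id}-h_iV_{j_i}\|_{C^r(\mathcal B)}\le C'm^{-2},$$

where $C'$ does not depend on $m$.

Let $t_*$ be the start of the first burst, and use the coordinate $q$ defined by $v=\rho_{t_*}J^{t_*}H_0(q)$. Since $J^n=1$, the return map of (3.2) over the cycle is

$$g=H_0^{-1}\circ(\nu\,\Phi_{m'}\circ\dots\circ\Phi_1)\circ H_0 .$$

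By (E) and (A.8), we can fix $m$ so that $\|g-G\|_{C^r(Q^d)}<\delta/2$ for all large $N'$.

*Step 7. The two remaining coordinates.* Let $\mathcal A$ be the derivative of $f_a^n$ at the point of the cycle with time $t_*$. It has zero trace, and $0<|\det\mathcal A|<2^{-n}$. Its eigenvalues are therefore distinct, with modulus less than $2^{-n/2}$. In a suitable real basis, $\|\mathcal A\|<2^{-n/2}$.

Let $s\in\mathbb R^2$ be coordinates centred at this periodic point, with respect to this basis multiplied by a small number $c>0$. Together with $q$ they define an affine chart $H$ of $\mathbb R^M$. Since (3.1) does not involve $v$, the plane $s=0$ is invariant under $H^{-1}F^nH$. As $c\to0$ with everything else fixed,

$$H^{-1}F^nH(q,s)\to(g(q),\mathcal As)\qquad\text{in }C^r(Q^M).$$

So (2.1) holds for large $N'$ and small $c$. The corresponding parameter $a$ tends to $a_0$ as $N'\to\infty$.

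*Final step.* The cycle just found is a hyperbolic sink of $f_a$, so it continues to nearby $a$. If $H$ is translated with it, both (2.1) and the invariance of $s=0$ persist. Since $D$ is dense, assertion (a) for a given triple $(G,r,\delta)$ holds on an open dense subset of $I$.

For each $r$ choose a countable $C^r$-dense set of embeddings. Intersect the open dense subsets over all $r$, all these embeddings and $\delta=1,\frac12,\frac13,\dots$. The intersection is residual in $I$, and (a) holds on it.

For (b) we use the familiar doubling of the dimension (cf [19]). With $q'\in Q^p$, $q''\in Q^{d-2p}$ and $c>0$, the map

$$(q,q',q'')\mapsto(G(q)+cq',\,-cq,\,cq'')$$

is injective and has Jacobian $c^d$. As $c\to0$ it converges in $C^r$ to $(G(q),0,0)$. Applying (a) to it proves (b). ∎

## Appendix B. Proof of proposition 2

There is a smooth map $G:Q^p\to Q^p$ which, near the sphere $\Sigma=\{|q|=1/2\}$, is even and a local diffeomorphism. For $p=1$ take $G=q^2$. For $p=2,4,8$ the space $\mathbb RP^{p-1}$ is parallelizable. By Hirsch's theorem [25] it has an immersion $\iota$ in $\mathbb R^p$, and by orientability there is a unit normal field $\mathbf n$. Near $\Sigma$ put

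$$G(q)=\iota([q])+(|q|-\tfrac12)\,\mathbf n([q]).$$

Extend this map to the cube and multiply it by a small constant.

Suppose that (2.1) holds with $r=1$ and $M<2p$. After a small perturbation $K$ is invertible, so $F$ is injective. Write

$$H^{-1}F^nH(q,0)=(g(q),g_1(q)),\qquad g_1(q)\in\mathbb R^{M-p}.$$

Let $\delta$ be small, depending only on $G$. The inverse function theorem gives a continuous map $j:\Sigma\to Q^p$, close to the inclusion, with $g\circ j=G$ on $\Sigma$.

Since $M-p\le p-1$, the Borsuk–Ulam theorem gives $q\in\Sigma$ with $g_1(j(q))=g_1(j(-q))$. Also $g(j(q))=g(j(-q))$, because $G$ is even on $\Sigma$. As $j(q)\ne j(-q)$, this contradicts the injectivity of $F$. ∎

## References

[1] Vakulenko S A and Gordon P V 1998 *J. Phys. A: Math. Gen.* **31** 9555

[2] Vakulenko S A 2000 *Adv. Differential Equations* **5** 1139

[3] Maiorov V and Pinkus A 1999 *Neurocomputing* **25** 81

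[4] Siegelmann H T and Sontag E D 1995 *J. Comput. Syst. Sci.* **50** 132

[5] Zhang S, Lu J and Zhao H 2023 *Preprint* arXiv:2301.12353

[6] Abadie V, Hutter C and Bölcskei H 2026 *Preprint* arXiv:2606.20325

[7] Bonatti C and Díaz L J 2003 *Publ. Math. IHES* **96** 171

[8] Gonchenko S, Turaev D and Shilnikov L 2007 *Nonlinearity* **20** 241

[9] Turaev D 2015 *Commun. Math. Phys.* **335** 1235

[10] Mints D and Turaev D 2026 *Preprint* arXiv:2611.29561

[11] Pecora L M and Carroll T L 1990 *Phys. Rev. Lett.* **64** 821

[12] Platt N, Spiegel E A and Tresser C 1993 *Phys. Rev. Lett.* **70** 279

[13] Newhouse S 1979 *Publ. Math. IHES* **50** 101

[14] Robinson C 1983 *Commun. Math. Phys.* **90** 433

[15] Andersén E and Lempert L 1992 *Invent. Math.* **110** 371

[16] Cuchiero C, Larsson M and Teichmann J 2020 *SIAM J. Math. Data Sci.* **2** 901

[17] Cai Y 2023 *Preprint* arXiv:2305.12205

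[18] Shub M 1987 *Global Stability of Dynamical Systems* (New York: Springer)

[19] Hwang G 2023 *Preprint* arXiv:2308.15873

[20] Chu B and Weinkove B 2026 *Preprint* arXiv:2610.20229

[21] Palis J and Takens F 1993 *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations* (Cambridge: Cambridge University Press)

[22] Kiriki S, Li M-C and Soma T 2010 *Nonlinearity* **23** 2253

[23] Shilnikov L P, Shilnikov A L, Turaev D V and Chua L O 1998 *Methods of Qualitative Theory in Nonlinear Dynamics* part I (Singapore: World Scientific)

[24] Gavrilov N K and Shilnikov L P 1973 *Math. USSR Sb.* **19** 139

[25] Hirsch M W 1959 *Trans. Am. Math. Soc.* **93** 242
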